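# Optimal Rates for Validating Derivative Estimators in Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression estimator can be tuned by comparing it with held-out responses, but a derivative is never observed. We determine how closely $n$ held-out observations allow one to match the best of $M$ arbitrary bounded estimators of the derivatives of order $q$. We assume a regression function on $[0,1]^d$ of Hölder smoothness $s>q$, subexponential responses, an unknown design density bounded away from zero and infinity, and $\log M\le n^{d/(2s+d)}$. For $s>d/2$, and hence always for one covariate, the optimal excess squared error has order $(\log M/n)^{1-q/s}$. In general there is a second term $N^{-2(s-q)/d+o(1)}$, where $N$ counts both labelled and unlabelled covariates. These rates are attained without estimating the density. For gradients and $N=n$, we also find the exact order when the loss of the best candidate may be multiplied by a large constant. It is attained by difference quotients of close pairs, and is polynomially smaller when $s<d/2$ and $M$ is polynomial in $n$. Finally, for Gaussian errors and a Hilbert ball of regression functions, we determine the optimal excess error for every design, up to absolute constants.

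**Keywords:** derivative estimation, validation, aggregation, minimax rates, random design

## 1. Introduction

We first review how derivative estimators are tuned and summarize our results. We then define the validation problem and recall an aggregation rule.

### 1.1. Earlier work and state of the art

A smoothing parameter that suits a regression function need not suit its derivatives (Wahba and Wang, 1990). Several criteria have therefore been designed for derivatives. Rice (1986) estimated the risk of kernel differentiators. Müller et al. (1987) cross-validated against difference quotients of neighboring observations, and Charnigo et al. (2011) built a $C_p$ criterion on weighted difference quotients. More recently, Murin and Ercan (2026) used Stein's unbiased risk estimate, and Liu and Li (2023) showed that one tuning of kernel ridge regression is nearly minimax for all derivative orders. This theory concerns particular families of smoothers.

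Liu and De Brabanter (2020) extended weighted difference quotients to random design. They form *noisy derivatives* and then smooth them. They left open how to avoid estimating the design distribution and how to tune their two parameters jointly, and they noted that regions of low density fall outside their theory. Behind these problems is a general question. Given derivative estimates produced by any methods, how well can the data tell which one to use?

For the regression function itself, this is model selection aggregation, and the optimal excess squared error is $\log M/n$ (Tsybakov, 2003). It is attained by $Q$-aggregation (Rigollet, 2012; Dai et al., 2012; Lecué and Rigollet, 2014). For inverse problems with a known operator, there are oracle inequalities for linear filters (Cavalier et al., 2002), affine estimators (Dalalyan and Salmon, 2012) and dictionaries (Abramovich et al., 2018). They rest on unbiased estimates of the inner products between the candidates and the target. In our problem these would require differentiating the product of a candidate and the unknown design density, neither of which need be smooth. Juditsky and Nemirovski (2022) obtain nearly optimal selection from pairwise tests when the observation scheme is known.

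The closest idea to our upper bound is due to Wang (2023). He selects among regression estimators under covariate shift by comparing them with an undersmoothed fit, whose variance enters only through an operator norm. We apply this principle to noisy derivatives. To our knowledge, the optimal rate for derivative loss has not been determined before, even for one covariate.

The table shows the resulting exponents under Assumptions 1–3 below, with no unlabelled data and $M$ polynomial in $n$. In each row the optimal risk or remainder is $n^{-\gamma+o(1)}$.

| Task | Exponent $\gamma$ |
|---|---|
| Estimating the derivative (Stone, 1982) | $2(s-q)/(2s+d)$ |
| Matching the best candidate (Theorem 2) | $2(s-q)/\max\{2s,\,d\}$ |
| Matching it up to a large factor, $q=1$ (Theorem 3) | $2(s-1)/\max\{2s,\,s+d/2\}$ |

Validating a derivative estimator is thus polynomially harder than validating a regression estimator, but polynomially easier than estimating the derivative. When $s<d/2$, the exponent depends on the leading constant of the oracle inequality.

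Section 2 constructs the procedure, establishes the optimal rate and applies it to tuning. Section 3 treats close pairs. Section 4 removes the assumptions on the design, and Section 5 concludes. Proofs are in the appendices.

### 1.2. Estimation vs. validation

Let $X\in[0,1]^d$ and $m(x)=\mathbf E[Y\mid X=x]$. Fix an integer $q\ge1$. The target is $g=\nabla^q m$, the vector of all partial derivatives of order $q$. We write $|\cdot|$ for the Euclidean norm and measure the error in the norm $\|u\|^2=\mathbf E|u(X)|^2$.

Let $\Sigma(s,L)$ be the Hölder ball. Its members have partial derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

- **Assumption 1.** $\mathbf E[|Y|^r\mid X]\le r!\,\sigma^r/2$ for $r=2,3,\dots$.
- **Assumption 2.** $X$ has a density $f$ with $1/\kappa\le f\le\kappa$, where $\kappa>1$.
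- **Assumption 3.** $m\in\Sigma(s,L)$, where $s>q$.

Let $\mathcal P$ be the class of laws satisfying all three. The density need not be continuous, and the law of the error may depend on $X$. Fix a constant $G$ that bounds $|\nabla^q\varphi|$ for all $\varphi\in\Sigma(s,L)$.

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. We observe every $X_i$, but $Y_i$ only for $i\in I$, where $I$ is an independent, uniformly random subset of size $n$. This describes $n$ labelled and $N-n$ unlabelled points listed in random order. The usual case is $N=n$.

The candidates $g_1,\dots,g_M$, $M\ge2$, are fixed measurable functions with $|g_j|\le G$. In applications they come from a training sample, on which we condition. For $A\ge1$, the optimal remainder is

$$
\mathcal R_A(n,N,M)=\sup_{g_1,\dots,g_M}\ \inf_{\hat g}\ \sup_{P\in\mathcal P}\Big\{\mathbf E\|\hat g-g\|^2-A\min_j\|g_j-g\|^2\Big\},
$$

where the infimum is over all estimators. Constants $c,C,n_0$ depend only on the fixed parameters, and never on $n,N,M$.

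### 1.3. $Q$-aggregation

Put $\langle u,v\rangle_N=N^{-1}\sum_i u(X_i)\cdot v(X_i)$, with norm $\|\cdot\|_N$, and $u_{jl}=g_j-g_l$. For a probability vector $\theta$, let $g_\theta=\sum_j\theta_jg_j$. Given a proxy $Z$ for the values of $g$ at the design points, define

$$
\hat g=g_{\hat\theta},\qquad 
\hat\theta\in\arg\min_\theta\Big\{\tfrac14\|Z-g_\theta\|_N^2+\tfrac34\sum_j\theta_j\|Z-g_j\|_N^2\Big\}. \tag{1}
$$

This is a convex quadratic program. The following deterministic bound is a variant of arguments in Dai et al. (2012) and Bellec (2018).

**Lemma 1** *Let $\Delta_{jl}=(\|g_j-g\|^2-\|g_l-g\|^2)-(\|g_j-g\|_N^2-\|g_l-g\|_N^2)$. For every $l$,*

$$
\|\hat g-g\|^2-\|g_l-g\|^2\le\max_j\big\{2\langle Z-g,u_{jl}\rangle_N+\Delta_{jl}-\tfrac14\|u_{jl}\|_N^2\big\}+\max_{i,j}\big\{\tfrac14\|u_{ij}\|_N^2-\tfrac12\|u_{ij}\|^2\big\}.
$$

*The same holds for any two inner-product seminorms in place of $\|\cdot\|$ and $\|\cdot\|_N$.*

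Proof: see Appendix A. ■

## 2. Validation with noisy derivatives

By Lemma 1, the proxy needs to be accurate only in the directions $u_{jl}$. It may be a very poor estimator of $g$.

### 2.1. Approach based on weighted differences

A *noisy derivative* is a linear map $(Sy)_i=\sum_{l\le N}S(i,l)y_l$ whose vector-valued coefficients depend only on $X_1,\dots,X_N$. We apply it to

$$
\tilde Y_l=(N/n)\,Y_l\,\mathbf 1\{l\in I\},
$$

and write $Sm$ for its value at $(m(X_l))_{l\le N}$. Its amplification factor is

$$
\rho(S)=\max\Big\{\max_i\sum_l|S(i,l)|,\ \max_l\sum_i|S(i,l)|\Big\}.
$$

For $1/h$ an integer, divide $[0,1]^d$ into cells of side $h$. In each cell, fit a polynomial of fixed degree $p$ to $y$ by least squares. Let $(S_hy)_i$ be its derivative $\nabla^q$ at $X_i$, or zero if the fit is not unique. For $d=q=p=1$ this is

$$
\sum_{l<l'}w_{ll'}\frac{y_l-y_{l'}}{X_l-X_{l'}},\qquad w_{ll'}\propto(X_l-X_{l'})^2,\quad \sum_{l<l'} w_{ll'}=1 .
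$$

These are the weights of Liu and De Brabanter (2020), applied to all pairs in the cell and on the original scale.

**Lemma 2** *Under Assumptions 2 and 3, let $p\ge\lceil s\rceil-1$, $N\ge n_0$ and $Nh^d\ge\log^2N$. With probability at least $1-N^{-3}$,*

$$
\rho(S_h)\le Ch^{-q}\qquad\text{and}\qquad\|S_hm-g\|_N\le Ch^{s-q}.
$$

Proof: see Appendix B. ■

### 2.2. A data-driven oracle inequality

Let $S_1,\dots,S_J$ be any noisy derivatives, listed from the least to the most smoothing. Fix $\delta\in(0,1)$ and put

$$
Z_a=S_a\tilde Y,\qquad t=\log(3JM^2/\delta),\qquad \tau_a=\sigma\sqrt{2t/n}\ \max_{b\ge a}\rho(S_b).
$$

With $\|u\|_\infty=\max_i|u(X_i)|$ and $0/0=0$, define the observable seminorm

$$
[z]=\max_{j,l}\frac{|\langle z,u_{jl}\rangle_N|}{\|u_{jl}\|_N+\|u_{jl}\|_\infty\sqrt{t/n}} .
$$

We apply the comparison method of Goldenshluger and Lepski (2011) in this seminorm:

$$
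\hat B_a=\max_{b\le a}\big([Z_a-Z_b]-2\tau_b\big)_+,\qquad \hat a\in\arg\min_a(\hat B_a+2\tau_a),\qquad Z=Z_{\hat a}. \tag{2}
$$

Let $\hat g$ be the aggregate (1). If a single candidate is wanted, let $\hat\jmath$ minimize $\|Z-g_j\|_N^2$.

**Theorem 1** *Suppose only that Assumption 1 holds and that $g,g_1,\dots,g_M$ are bounded by $G$. Put*

$$
\beta_a=\max_{b\le a}\|S_bm-g\|_N,\qquad r=\min_a(\beta_a^2+\tau_a^2)+G^2t/n .
$$

*There is an absolute constant $C$ such that, with probability at least $1-\delta$,*

$$
\|\hat g-g\|^2\le\min_j\|g_j-g\|^2+Cr,\qquad \|g_{\hat\jmath}-g\|\le\min_j\|g_j-g\|+C\sqrt r. \tag{3}
$$

Proof: see Appendix C. ■

**Corollary 1** *Use the maps $S_h$ for all $h\in\{1,1/2,1/4,\dots\}$ with $Nh^d\ge\log^2N$. Under Assumptions 1–3, for $q<s\le p+1$ and $N\ge n_0$, the bounds (3) hold with probability at least $1-\delta-N^{-2}$ with $r$ replaced by*

$$
C\Big\{(t/n)^{1-q/s}+(\log^2N/N)^{2(s-q)/d}\Big\}.
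$$

Proof: see Appendix D. ■

The procedure uses $\sigma$, $p$ and $\delta$, but not $s$, $L$, $\kappa$ or $f$. For fixed $\delta$ and $M\ge\log N$ we have $t\asymp\log M$.

### 2.3. The optimal remainder

**Theorem 2** *Let $n_0\le n\le N$ and $\log M\le n^{d/(2s+d)}$. Then*

$$
c\Big\{\Big(\frac{\log M}{n}\Big)^{1-q/s}+N^{-2(s-q)/d}e^{-C\sqrt{\log N}}\Big\}
\le\mathcal R_1(n,N,M)\le
C\Big\{\Big(\frac{\log M}{n}\Big)^{1-q/s}+\Big(\frac{\log^2N}{N}\Big)^{2(s-q)/d}\Big\}.
$$

*If $s>d/2$, or if $N/\log^2N\ge(n/\log M)^{d/(2s)}$, then for all $A\ge1$,*

$$
\mathcal R_A(n,N,M)\asymp(\log M/n)^{1-q/s}.
$$

Proof: see Appendix E. ■

The exponent of the first term does not involve the dimension. This term is present even for a known uniform design with Gaussian errors. At the largest permitted $M$ it equals the minimax risk $n^{-2(s-q)/(2s+d)}$, which can be attained without any candidates.

The second term is the cost of the unknown design, and unlabelled covariates reduce it. Its lower bound uses binary responses and only two candidates. For $q=1$ these are constant vectors, so the cost is not caused by irregular candidates.

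### 2.4. Tuning parameter selection

**Corollary 2** *Suppose Assumptions 1–3 hold with $s\le p+1$. From $n_*$ observations, hold out $n=N=\lceil n_*/\log n_*\rceil$. On the others, train a number of estimators that is polynomial in $n_*$, by any methods, and truncate them at $G$. Suppose that, with probability tending to one, the smallest of their losses is at least $n_*^{-\gamma'}$ for some $\gamma'<2(s-q)/\max\{2s,d\}$. Then the rule of Corollary 1 with $\delta=1/n_*$ satisfies*

$$
\frac{\|g_{\hat\jmath}-g\|^2}{\min_j\|g_j-g\|^2}\longrightarrow1\quad\text{in probability}.
$$

Proof: see Appendix D. ■

The condition allows the best candidate to converge polynomially faster than the minimax rate. The corollary applies to the joint choice of the number of quotients and the bandwidth in Liu and De Brabanter (2020), and equally to a choice between splines, kernels and neural networks.

For $d=1$, $q=1$, $s=2$, the remainder is $n_*^{-1/2}$ up to logarithms, against a minimax risk of $n_*^{-2/5}$. For $q=2$, $s=3$, the orders are $n_*^{-1/3}$ and $n_*^{-2/7}$.

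**Remark 1** *The cell width that balances bias and noise in validation is $(\log M/n)^{1/(2s)}$. For $d=1$, $s=2$, $N=n$ and fixed $M$, a cell holds about $n^{3/4}$ observations. This lies between the two observations in a neighboring difference quotient and the $n^{4/5}$ that are appropriate for estimation.*

## 3. First order derivatives from close pairs

When $s<d/2$, $N=n$ and $M$ is polynomial in $n$, the width in Remark 1 is below the typical spacing $n^{-1/d}$. Most cells of that size are empty. A random design nevertheless contains many pairs much closer than $n^{-1/d}$, and their difference quotients are informative.

Let $q=1$, and let $m_j$ minimize $\int|\nabla\varphi-g_j|^2dx$ over $\varphi\in\Sigma(s,L)$. In each cell of side $h$, pair the observations in order of their indices, leaving at most one unpaired. Return $\nabla m_{\hat\jmath}$, where $\hat\jmath$ now minimizes

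$$
\sum_{\text{pairs }(i,l)}|X_i-X_l|^2\left\{\frac{Y_i-Y_l}{|X_i-X_l|}-\frac{m_j(X_i)-m_j(X_l)}{|X_i-X_l|}\right\}^2. \tag{4}
$$

**Theorem 3** *Let $q=1$, $N=n\ge n_0$ and $\log M\le n^{d/(2s+d)}$. There is a constant $A_0$ such that, for every fixed $A\ge A_0$,*

$$
\mathcal R_A(n,n,M)\asymp\Big(\frac{\log M}{n}\Big)^{1-1/s}+\Big(\frac{\log M}{n^2}\Big)^{2(s-1)/(2s+d)}.
$$

*The upper bound is attained by (4) with $h\asymp\max\{(\log M/n)^{1/(2s)},(\log M/n^2)^{1/(2s+d)}\}$. The lower bound holds for every $A\ge1$, with a constant depending on $A$.*

Proof: see Appendix F. ■

For $s<d/2$ and fixed $M$, this remainder is the *square* of the minimax risk of estimation. By Theorem 2, it is unattainable with leading constant one. Informally, close pairs occur with intensity proportional to $f^2$, whereas the loss is weighted by $f$. The two weights agree up to a constant factor, but converting one into the other requires information about $f$ below the sampling resolution.

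## 4. Generalizing to arbitrary designs

We now allow ties, gaps and designs of lower dimension. Condition on arbitrary points $x_1,\dots,x_n$, and let

$$
Y_i=m(x_i)+e_i,\qquad e_i\ \text{i.i.d. }N(0,\sigma^2),\qquad\|m\|_H\le L .
$$

Here $H$ is a Hilbert space of functions on which evaluation at each $x_i$ is bounded. The target is $g=Tm$, where $T:H\to L^2(\nu)$ is a bounded linear map and $\nu$ is a known measure. For example, take $T=\nabla^q$ and the Sobolev space of order $s>q+d/2$. Then $\nu$ can be any finite measure on the cube, including the empirical distribution of the design.

Define $\mathcal R_A(\mathbf x,M)$ as in Section 1.2, for this model, the norm $\|\cdot\|_\nu$ and arbitrary candidates in $L^2(\nu)$. Write $\varphi(\mathbf x)=(\varphi(x_1),\dots,\varphi(x_n))$ and put

$$
\Omega_k=\sup\Big\{\sum_{j=1}^k\|T\varphi_j\|_\nu^2:\ \sum_{j=1}^k\|\varphi_j\|_H^2\le L^2,\ \text{the }\varphi_j(\mathbf x)\text{ are orthogonal},\ |\varphi_j(\mathbf x)|\le\sigma\Big\}. \tag{5}
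$$

**Theorem 4** *In this model, let $k=\lfloor\log_2M\rfloor$. There is an absolute constant $C$ such that, for every design, every $M\ge2$ and every $A\ge1$,*

$$
\Omega_k/32\le\mathcal R_A(\mathbf x,M)\le C\,\Omega_k .
$$

*The upper bound is attained by (1) in the norm $\|\cdot\|_\nu$, with a linear proxy that depends on the candidates only through $M$.*

Proof: see Appendix G. ■

The quantity $\Omega_1$ is a squared modulus of continuity in the sense of Donoho and Liu (1991). The proof shows that $\Omega_n$ has the order of the minimax risk for estimating $g$. That endpoint recovers the near optimality of linear estimators over an ellipsoid (Juditsky and Nemirovski, 2018). Between these endpoints, validating $M$ candidates is as hard as the hardest subproblem of dimension $\log_2M$.

## 5. Conclusions

Noisy derivatives can play the part of held-out responses for arbitrary derivative estimators, with no density estimation. Under Assumptions 1–3 with $s>d/2$, the optimal cost is $(\log M/n)^{1-q/s}$, until this reaches the minimax risk of estimation. At lower smoothness the unknown design adds a cost, whose exponent depends on the leading constant of the oracle inequality.

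Some questions remain. The second terms in Theorem 2 match only up to a factor $N^{o(1)}$. The lower bounds caused by the design use errors whose law depends on $X$, and the rates may differ for errors independent of $X$. For $s<d/2$, we have not determined the exponent for $1<A<A_0$, or for $A>1$ and $q\ge2$. The numerical performance of the procedures has not been studied here.

## Appendix A. Proof of Lemma 1

Put $c_j=\|Z-g_j\|_N^2$ and $\ell_j=\|g_j-g\|^2$. In either seminorm,

$$
\|z-g_\theta\|^2=\sum_j\theta_j\|z-g_j\|^2-\tfrac12\sum_{i,j}\theta_i\theta_j\|u_{ij}\|^2. \tag{6}
$$

The criterion (1) therefore equals $\sum_j\theta_jc_j-\frac18\sum_{i,j}\theta_i\theta_j\|u_{ij}\|_N^2$. Its derivative at $\hat\theta$ in the direction of the $l$-th vertex is nonnegative, so

$$
\sum_j\hat\theta_j\big\{c_j-c_l+\tfrac14\|u_{jl}\|_N^2\big\}\le\tfrac14\sum_{i,j}\hat\theta_i\hat\theta_j\|u_{ij}\|_N^2. \tag{7}
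$$

Expanding squares gives

$$
\ell_j-\ell_l=c_j-c_l+2\langle Z-g,u_{jl}\rangle_N+\Delta_{jl}. \tag{8}
$$

Apply (6) with $z=g$, subtract $\ell_l$, and insert (8) and (7). Bounding the two weighted averages by maxima proves the lemma.

## Appendix B. Proof of Lemma 2

Here and below, $z\in[0,1]^d$ denotes the rescaled position of a point in its cell. Let $\Psi$ be a vector of orthonormal polynomials on $[0,1]^d$ spanning those of degree at most $p$, with first entry $1$. For a cell $Q$, put

$$
W_Q=(Nh^d)^{-1}\sum_{X_l\in Q}\Psi(z_l)\Psi(z_l)^T .
$$

The eigenvalues of $\mathbf EW_Q$ lie in $[1/\kappa,\kappa]$. Bernstein's inequality for each entry gives

$$
\mathbf P\{\|W_Q-\mathbf EW_Q\|_{\rm op}>1/(2\kappa)\}\le Ce^{-cNh^d}.
$$

There are at most $N$ cells. Hence, with probability at least $1-N^{-3}$, every cell has $\|W_Q^{-1}\|_{\rm op}\le2\kappa$ and contains at most $2\kappa Nh^d$ points.

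On this event, $S_h(i,l)$ vanishes for points in different cells, and otherwise

$$
S_h(i,l)=h^{-q}(Nh^d)^{-1}\,\nabla^q\Psi(z_i)^TW_Q^{-1}\Psi(z_l).
$$

Summing gives $\rho(S_h)\le Ch^{-q}$.

Let $\pi$ be the Taylor polynomial of $m$ at $X_i$ of degree $\lceil s\rceil-1\ge q$. Then $(S_h\pi)_i=g(X_i)$, and $|m-\pi|\le Ch^s$ on the cell of $X_i$. Thus $|(S_hm)_i-g(X_i)|\le Ch^{s-q}$.

## Appendix C. Proof of Theorem 1

**Part I (noise).** Condition on $X_1,\dots,X_N$. Fix $a$ and a difference $u$ of two candidates, and put $w_l=\sum_iS_a(i,l)\cdot u(X_i)$. Then

$$
\langle Z_a,u\rangle_N=\frac1n\sum_{l\in I}w_lY_l,\qquad \langle S_am,u\rangle_N=\frac1N\sum_{l\le N}w_lm(X_l)=:\mu .
$$

We have $\|w\|_\infty\le\rho(S_a)\|u\|_\infty$, and Schur's test gives $\|w\|_N\le\rho(S_a)\|u\|_N$.

By Maclaurin's inequality, the average product over the $n$-subsets of $N$ nonnegative numbers is at most the $n$-th power of their mean. Together with Assumption 1, this gives, for $|\lambda|\sigma\|w\|_\infty<1$,

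$$
\mathbf E\exp\Big(\lambda\sum_{l\in I}w_lY_l\Big)\le\Big(\frac1N\sum_l\mathbf Ee^{\lambda w_lY_l}\Big)^n\le\exp\Big(n\lambda\mu+\frac{n\lambda^2\sigma^2\|w\|_N^2}{2(1-|\lambda|\sigma\|w\|_\infty)}\Big).
$$

The corresponding Chernoff bound (Boucheron et al., 2013, Section 2.4) is

$$
\mathbf P\Big\{|\langle Z_a-S_am,u\rangle_N|>\sigma\|w\|_N\sqrt{2t/n}+\sigma\|w\|_\infty t/n\Big\}\le2e^{-t}.
$$

Thus $[Z_a-S_am]\le\tau_a$ for all $a$, except with probability at most $JM^2e^{-t}$.

**Part II (choice of the proxy).** Since $[z]\le\|z\|_N$, on this event $[Z_a-g]\le\beta_a+\tau_a$. The sequence $\beta_a$ is nondecreasing and $\tau_a$ is nonincreasing, so $\hat B_a\le2\beta_a$.

Fix $a$. If $\hat a\ge a$, then (2) gives

$$
[Z_{\hat a}-Z_a]\le\hat B_{\hat a}+2\tau_a\le\hat B_a+4\tau_a .
$$

If $\hat a<a$, it gives

$$
[Z_{\hat a}-Z_a]\le\hat B_a+2\tau_{\hat a}\le2\hat B_a+2\tau_a .
$$

In both cases $[Z-g]\le5(\beta_a+\tau_a)$. Minimizing over $a$ and using $\|u_{jl}\|_\infty\sqrt{t/n}\le2\sqrt r$, we obtain

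$$
|\langle Z-g,u_{jl}\rangle_N|\le C(\sqrt r\,\|u_{jl}\|_N+r). \tag{9}
$$

**Part III (population loss).** The function $|g_j-g|^2-|g_l-g|^2$ is bounded in absolute value by both $4G^2$ and $4G|u_{jl}|$. Also $|u_{jl}|^2\le4G^2$ and $r\ge G^2t/N$. Bernstein's inequality therefore gives, for all $j,l$,

$$
\Delta_{jl}\le C(\sqrt r\,\|u_{jl}\|+r),\qquad\big|\|u_{jl}\|_N^2-\|u_{jl}\|^2\big|\le\tfrac12\|u_{jl}\|^2+Cr, \tag{10}
$$

except with probability at most $2M^2e^{-t}$. The total failure probability is at most $\delta$.

By (9) and (10), the first maximum in Lemma 1 is at most $\sup_{v\ge0}\{C\sqrt r\,v+Cr-v^2/4\}\le C'r$. By (10), the second is at most $Cr$. This proves the first bound in (3).

For the second, let $l$ minimize $\ell_l$. Since $c_{\hat\jmath}\le c_l$, relations (8)–(10) give

$$
\ell_{\hat\jmath}-\ell_l\le C\sqrt r\,(\sqrt{\ell_{\hat\jmath}}+\sqrt{\ell_l})+Cr .
$$

If $\sqrt{\ell_{\hat\jmath}}+\sqrt{\ell_l}\ge\sqrt r$, divide by this sum. Otherwise the bound is immediate.

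## Appendix D. Proof of Corollaries 1 and 2

For Corollary 1, we may assume $t\le n$, because all losses are at most $4G^2$. Since $J\le1+\log_2N$, Lemma 2 holds for all the widths with probability at least $1-N^{-2}$. Then $r\le C(h^{2(s-q)}+h^{-2q}t/n)$ for each width $h$. Take the smallest dyadic $h$ with

$$
h\ge\max\{(t/n)^{1/(2s)},(\log^2N/N)^{1/d}\}.
$$

For Corollary 2, condition on the training sample. Here $t=O(\log n_*)$, so the remainder in Corollary 1 is $n_*^{-2(s-q)/\max\{2s,d\}+o(1)}=o(n_*^{-\gamma'})$. Apply the second bound in (3).

## Appendix E. Proof of Theorem 2

**Part I (upper bound).** Use the single map $S_h$, with $p=\lceil s\rceil-1$ and $h$ chosen as in Appendix D with $\log M$ in place of $t$. Now $J=1$, so $\hat g$ does not depend on $\delta$. On the event of Lemma 2, Theorem 1 bounds the excess loss by

$$
C\{h^{2(s-q)}+h^{-2q}\log(3M^2/\delta)/n\},
$$

except with probability $\delta$. Integrate over $\delta$. The complement of the event contributes at most $4G^2N^{-3}$.

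**Part II (first lower bound).** We use Assouad's argument in the following form. Let $v_1,\dots,v_k$ be orthogonal, and let $g_\omega=\sum_i\omega_iv_i$ for $\omega\in\{\pm1\}^k$. Suppose that two vertices differ only in coordinate $i$, and that their data laws have total variation distance at most $1/2$. Any estimator then gets the sign along $v_i$ wrong with average probability at least $1/4$. Its expected squared error along $v_i$, averaged over the two vertices, is at least $\|v_i\|^2/4$. If this holds on every edge, then

$$
2^{-k}\sum_\omega\mathbf E_\omega\|\hat g-g_\omega\|^2\ge\tfrac14\sum_i\|v_i\|^2. \tag{11}
$$

Fix a nonzero smooth function $B\ge0$ with compact support in $(3/4,1)\times(0,1)^{d-1}$. Put

$$
k=\lfloor\log_2M\rfloor,\qquad 1/h=\big\lceil\max\{(n/k)^{1/(2s)},k^{1/d}\}\big\rceil,\qquad a=c_0h^s .
$$

The restriction on $M$ gives $h\asymp(k/n)^{1/(2s)}$. Divide the cells into $k$ groups, each of volume at most $2/k$. On the cells of group $i$, let $m_\omega=\omega_iaB(z)$.

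Take a uniform design and $N(0,\sigma^2/4)$ errors. For small $c_0$, we have $m_\omega\in\Sigma(s,L)$ and $|m_\omega|\le\sigma/2$, so these laws belong to $\mathcal P$. The Kullback–Leibler divergence along an edge is at most $Cna^2/k\le Cc_0^2$, so (11) applies.

Take the functions $\nabla^qm_\omega$ as candidates, with repetitions if necessary. The best candidate has zero loss. Hence, for every $A\ge1$,

$$
\mathcal R_A\ge ca^2h^{-2q}\ge c'(\log M/n)^{1-q/s}.
$$

With Part I and $\mathcal R_A\le\mathcal R_1$, this proves the last assertion of the theorem.

**Part III (second lower bound).** We perturb the density and the regression function together, as in Robins et al. (2009), and match moments, as in Lepski et al. (1999). We may reveal all $N$ responses. Put

$$
K=\lceil\sqrt{\log N}\rceil,\qquad 1/h=\big\lceil(Ne^{C_1K})^{1/d}\big\rceil,\qquad a=c_0h^s,\qquad \eta=1-1/\kappa,
$$

where $C_1\ge2$ is chosen below.

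*The prior.* Draw a uniform sign $\omega$. Independently for each cell, draw $b\sim\mathrm{Bin}(K+1,1/2)$, and set $\zeta=\eta b/(K+1)$ and $\varepsilon=\omega(-1)^b$. With $\xi=z_1-1/2$, define on that cell

$$
f=1+\zeta\xi,\qquad m=\frac{a\varepsilon B(z)}{1+\zeta\xi}.
$$

Let $Y\in\{-\sigma,\sigma\}$ have conditional mean $m$. For small $c_0$, all these laws belong to $\mathcal P$. Each cell has probability $h^d$, whatever the parameters.

*The data do not reveal $\omega$.* Given its cell, an observation $(z,Y/\sigma=y)$ has density

$$
\tfrac12\{1+\zeta\xi+y\varepsilon aB(z)/\sigma\}.
$$

The likelihood of at most $K$ observations in a cell is therefore a polynomial in $(\zeta,\varepsilon)$ of degree at most $K$. Given $\omega$, a monomial with an even power of $\varepsilon$ has an expectation that does not depend on $\omega$. A monomial with an odd power has expectation zero, because

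$$
\sum_{b=0}^{K+1}(-1)^b\binom{K+1}{b}b^j=0\qquad(0\le j\le K).
$$

Let $\mathcal E$ be the event that no cell contains more than $K$ observations. On $\mathcal E$, the posterior law of $\omega$ is uniform. Moreover,

$$
\mathbf P(\mathcal E^c)\le h^{-d}(Nh^d)^{K+1}\le Ne^{-C_1K^2}\le1/N .
$$

*No estimator does much better than zero.* Let $\bar f$ and $\bar w$ be the posterior means of $f$ and $fg$. On $\mathcal E$, the function $\bar w$ vanishes on every empty cell, since $fg$ is odd in $\omega$. The occupied cells have volume at most $Nh^d\le e^{-C_1K}$. Everywhere, $|\bar w|\le Cah^{-q}$ and $\bar f\ge1/\kappa$. Taking expectations over the prior and the data, and completing the square, we get for every $\hat g$

$$
\mathbf E\|\hat g-g\|^2-\mathbf E\|g\|^2\ge-\mathbf E\int\frac{|\bar w|^2}{\bar f}\,dx\ge-Ca^2h^{-2q}(e^{-C_1K}+1/N). \tag{12}
$$

*One of two fixed candidates does better.* Let $\phi$ have the value $z_1^{q-1}$ in the coordinate belonging to $\partial_1^q$, and zero in the other coordinates. Integrating by parts $q$ times, a cell contributes to $\int\phi\cdot g\,f\,dx$ the amount

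$$
(-1)^qq!\,ah^{d-q}\,\varepsilon F(\zeta),\qquad F(\zeta)=\int\frac{\zeta B(z)}{1+\zeta\xi}\,dz .
$$

On the support of $B$ we have $1/4<\xi<1/2$. Hence, for $0\le\zeta\le1$,

$$
|F^{(K+1)}(\zeta)|=(K+1)!\int\frac{\xi^KB(z)}{(1+\zeta\xi)^{K+2}}\,dz\ge(K+1)!\,4^{-K}(2/3)^{K+2}\int B .
$$

The mean value theorem for finite differences and the bound $j!\ge(j/e)^j$ give

$$
\big|\mathbf E[(-1)^bF(\zeta)]\big|\ge\Big(\frac{\eta}{2(K+1)}\Big)^{K+1}\min_{[0,1]}|F^{(K+1)}|\ge e^{-C_0K},
$$

where $C_0>0$ does not depend on $C_1$. Thus $\mathbf E[\int\phi\cdot g\,f\,dx\mid\omega]=\omega\alpha$ for a number $\alpha$ with

$$
ah^{-q}e^{-C_0K}\le|\alpha|\le Cah^{-q}.
$$

Take the candidates $\pm\alpha\phi$, which are bounded by $G$ for small $c_0$. Since $|\phi|\le1$,

$$
\mathbf E\|\omega\alpha\phi-g\|^2\le\mathbf E\|g\|^2-\alpha^2. \tag{13}
$$

Choose $C_1=2C_0+2$. By (12) and (13), for large $N$ the prior average of the excess risk is at least

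$$
\alpha^2/2\ge cN^{-2(s-q)/d}e^{-C\sqrt{\log N}}.
$$

Together with Part II, this proves the lower bound.

## Appendix F. Proof of Theorem 3

Close pairs are also used for variance estimation by Shen et al. (2020) and Aronow and Lopatto (2026). Below, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm, which is equivalent to $\|\cdot\|$ by Assumption 2.

**Part I (upper bound).** Put $v_j=m_j-m$. The gradients of functions in $\Sigma(s,L)$ form a compact convex subset of $L^2$ containing $g$. So $m_j$ exists and

$$
\|\nabla v_j\|_2\le\|g_j-g\|_2. \tag{14}
$$

Let a cell $Q$ have probability $\pi_Q$ and contain $n_Q$ observations, hence $k_Q=\lfloor n_Q/2\rfloor$ pairs. Define

$$
V_{jQ}=\mathbf{Var}(v_j(X)\mid X\in Q),\quad O_j=\sum_Q\pi_QV_{jQ},\quad U_j=2\sum_Qk_QV_{jQ},\quad\Lambda=n\min(1,nh^d).
$$

We twice use that $\mathbf E\max_jW_j\le\log M$ whenever $\mathbf Ee^{W_j}\le1$ for every $j$.

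*Least squares on the pairs.* Condition on the cell of each observation. The pairs are then independent. With $e_i=Y_i-m(X_i)$, criterion (4) equals, up to a term that does not depend on $j$,

$$
F_j=\sum_{\text{pairs }(i,l)}\{w^2-2w(e_i-e_l)\},\qquad w=v_j(X_i)-v_j(X_l).
$$

Its conditional mean is $U_j$. Since $|w|\le4L$, Assumption 1 bounds the $r$-th absolute moment of a summand by $r!\,C^r\mathbf Ew^2$ for $r\ge2$. Thus $\mathbf Ee^{\lambda(U_j/2-F_j)}\le1$ for a small constant $\lambda>0$. As $F_{\hat\jmath}\le F_j$, for each fixed $j$ we get

$$
\mathbf EU_{\hat\jmath}\le2\mathbf EU_j+C\log M\le C\Lambda O_j+C\log M. \tag{15}
$$

The last step uses $\mathbf Ek_Q\le\min\{n\pi_Q,(n\pi_Q)^2\}\le\kappa\Lambda\pi_Q$.

*The pairs represent the whole cube.* If $n\pi_Q\ge4$, then

$$
\mathbf Ee^{-k_Q}\le\exp\{\tfrac12-(1-e^{-1/2})n\pi_Q\}\le e^{-n\pi_Q/4}.
$$

If $n\pi_Q<4$ and $n\ge8$, then

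$$
\mathbf Ee^{-k_Q}\le1-(1-e^{-1})\mathbf P(n_Q=2)\le1-c(n\pi_Q)^2 .
$$

In both cases $\mathbf Ee^{-k_Q}\le e^{-c\Lambda\pi_Q}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their expectations. Since $V_{jQ}\le4L^2$, this and Jensen's inequality give

$$
\mathbf Ee^{-U_j/(8L^2)}\le\prod_Q(\mathbf Ee^{-k_Q})^{V_{jQ}/(4L^2)}\le e^{-c\Lambda O_j/(4L^2)}.
$$

Therefore $\mathbf E\max_j(2c\Lambda O_j-U_j)\le8L^2\log M$. With (15),

$$
\mathbf EO_{\hat\jmath}\le C\min_jO_j+C\log M/\Lambda. \tag{16}
$$

*From oscillations to gradients.* Poincaré's inequality on each cell gives $O_j\le Ch^2\|\nabla v_j\|_2^2$.

Conversely, on a cell $Q$ let $\pi$ be a Taylor polynomial of $v_j$ of degree $\lceil s\rceil-1$. Then $|v_j-\pi|+h|\nabla v_j-\nabla\pi|\le Ch^s$. Equivalence of norms on polynomials gives $h^2\int_Q|\nabla\pi|^2\le C\int_Q(\pi-b)^2$ for every constant $b$. Take $b=\mathbf E[v_j(X)\mid X\in Q]$ and sum over the cells to get

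$$
h^2\|\nabla v_j\|_2^2\le C(O_j+h^{2s}).
$$

Combining these inequalities with (14) and (16),

$$
\mathbf E\|\nabla m_{\hat\jmath}-g\|^2\le A_0\min_j\|g_j-g\|^2+C\Big\{h^{2(s-1)}+\frac{\log M}{nh^2}+\frac{\log M}{n^2h^{d+2}}\Big\}.
$$

The stated choice of $h$ gives the upper bound.

**Part II (lower bound).** The first term was obtained in Appendix E, Part II. For the second, keep $B$ and $k$ from there, and put

$$
1/h=\big\lceil\max\{(n^2/k)^{1/(2s+d)},k^{1/d}\}\big\rceil,\qquad a=c_0h^s .
$$

Then $h\asymp(k/n^2)^{1/(2s+d)}$. Divide the cells into $k$ groups as before. Let $\psi(z)=(1-1/\kappa)\sin(2\pi Kz_1)$, where the integer $K$ will depend on $A$.

Give each cell an independent uniform sign $\varepsilon$. On a cell of group $i$, set

$$
f=1+\varepsilon\psi,\qquad m=\omega_iaB(\psi-\varepsilon),\qquad g_\omega=\omega_iah^{-1}\nabla_z(B\psi).
$$

Let $Y\in\{-\sigma,\sigma\}$ have conditional mean $m$, and take the $g_\omega$ as candidates. If $c_0$ is small in terms of $K$, the laws belong to $\mathcal P$, $|m|\le\sigma/2$ and $|g_\omega|\le G$. Let $P_\omega$ be the law of the data, averaged over the cell signs.

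Each cell has probability $h^d$, and $fm=\omega_ia\varepsilon B(\psi^2-1)$ averages to zero over $\varepsilon$. A cell with a single observation therefore carries no information about $\omega$. For a cell with $n_Q\ge2$ observations, convexity and subadditivity bound the squared Hellinger distance between $\omega_i=1$ and $\omega_i=-1$ by $Cn_Qa^2$. Along an edge in direction $i$, the squared Hellinger distance is thus at most

$$
Ca^2\sum_{Q\text{ in group }i}\mathbf E\,n_Q(n_Q-1)\le Ca^2n^2h^d/k\le Cc_0^2 .
$$

So (11) applies to the laws $P_\omega$ in the norm $\|\cdot\|_2$. Also,

$$
\|\hat g-g\|^2-A\|g_\omega-g\|^2\ge\frac1{2\kappa}\|\hat g-g_\omega\|_2^2-(1+A\kappa)\|g_\omega-g\|_2^2 .
$$

It follows that

$$
\mathcal R_A\ge a^2h^{-2}\Big\{\frac1{8\kappa}\int|\nabla(B\psi)|^2-(1+A\kappa)\int|\nabla B|^2\Big\}.
$$

The first integral tends to infinity with $K$. Choose $K$ so that the braces exceed one, and then choose $c_0$. This gives $\mathcal R_A\ge c_Ah^{2(s-1)}$.

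## Appendix G. Proof of Theorem 4

**Part I (upper bound).** Let $H_0$ be the orthogonal complement of the functions vanishing at all design points, and write $m=m_0+m_\perp$ with $m_0\in H_0$. By (5), $\|Tm_\perp\|_\nu^2\le\Omega_k$. The map $\varphi\mapsto\varphi(\mathbf x)$ identifies $H_0$ with a subspace $E$ of $\mathbb R^n$.

Put $\lambda=\Omega_k/L^2$. Diagonalize the quadratic form $\|T\varphi\|_\nu^2-\lambda\|\varphi\|_H^2$ in the Euclidean inner product of $E$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and orthonormal eigenvectors $v_j$. Set $\gamma_j=0$ for $j>\dim E$. We claim that

$$
\sigma^2\sum_{j\le k}(\gamma_j)_+\le\Omega_k. \tag{17}
$$

For each $j\le k$ with $\gamma_j>0$, take $\varphi_j\in H_0$ with $\varphi_j(\mathbf x)=\sigma v_j$. The left side of (17) is $U-\lambda V$, where $U=\sum\|T\varphi_j\|_\nu^2$ and $V=\sum\|\varphi_j\|_H^2$. If $V\le L^2$, these functions are admissible in (5), so $U\le\Omega_k$. If $V>L^2$, they become admissible after multiplication by $L/\sqrt V$, so $U\le\lambda V$. This proves (17).

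Let $\Gamma=\sum_{j\le\dim E}(\gamma_j)_+^{1/2}v_jv_j^T$. For $\varphi\in H_0$,

$$
\|T\varphi\|_\nu^2\le\lambda\|\varphi\|_H^2+|\Gamma\varphi(\mathbf x)|^2 .
$$

As in Douglas (1966), the map $(\sqrt\lambda\varphi,\Gamma\varphi(\mathbf x))\mapsto T\varphi$ is therefore a well-defined contraction on a subspace of $H_0\oplus\mathbb R^n$. Extend it by zero on the orthogonal complement. We obtain contractions $D_1,D_2$ with

$$
T\varphi=\sqrt\lambda\,D_1\varphi+D_2\Gamma\varphi(\mathbf x),\qquad\varphi\in H_0 .
$$

Use the proxy $Z=D_2\Gamma Y$. Its bias $-\sqrt\lambda D_1m_0-Tm_\perp$ has norm at most $2\sqrt{\Omega_k}$.

Split its noise as $D_2\Gamma e=\xi_1+\xi_2$, where $\xi_1$ comes from the first $k$ eigenvectors. By (17), $\mathbf E\|\xi_1\|_\nu^2\le\Omega_k$. For a unit vector $u$, the variable $\langle\xi_2,u\rangle_\nu$ is centered Gaussian with variance at most $\sigma^2(\gamma_{k+1})_+\le\Omega_k/k$.

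Apply Lemma 1 with both norms equal to $\|\cdot\|_\nu$ and with $l$ the best candidate. The excess loss is at most

$$
4\max_j\langle Z-g,u_{jl}/\|u_{jl}\|_\nu\rangle_\nu^2 ,
$$

where zero differences contribute zero. The expected maximum of $M$ squared standard normal variables is at most $C\log(2M)$, whatever their dependence. The excess risk is thus at most

$$
12\{4\Omega_k+\Omega_k+C\Omega_k\log(2M)/k\}\le C'\Omega_k .
$$

If $k\ge n$, then $\xi_2=0$, and $Z$ itself has risk at most $5\Omega_k$.

**Part II (lower bound).** Take $\varphi_1,\dots,\varphi_k$ admissible in (5). Apply an orthogonal $k\times k$ matrix to them so that the $T\varphi_j$ become orthogonal. This preserves $\sum\|T\varphi_j\|_\nu^2$ and $\sum\|\varphi_j\|_H^2$. It also preserves the bound $|\varphi_j(\mathbf x)|\le\sigma$, because the Gram matrix of these vectors has norm at most $\sigma^2$.

Put $m_\omega=\frac12\sum_j\omega_j\varphi_j$, and take the $Tm_\omega$ as candidates. The average of $\|m_\omega\|_H^2$ over $\omega$ is at most $L^2/4$. By Markov's inequality, at most a quarter of the vertices lie outside the ball. In each direction $j$, at least half of the edges therefore have both ends in the ball.

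Along such an edge, the total variation distance is at most $|\varphi_j(\mathbf x)|/(2\sigma)\le1/2$. Summing the edge bound that precedes (11) over these edges gives

$$
\max_{\omega:\ \|m_\omega\|_H\le L}\mathbf E_\omega\|\hat g-Tm_\omega\|_\nu^2\ge\sum_j\frac12\cdot\frac14\cdot\frac{\|T\varphi_j\|_\nu^2}{4}.
$$

The best candidate has zero loss. Taking the supremum in (5) gives $\mathcal R_A(\mathbf x,M)\ge\Omega_k/32$.
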